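\documentclass[journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{myassm}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bc}{\bm{c}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bomega}{\bm{\omega}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Exact Drift Law of the Diffusion Kernel LMS with Random Fourier Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
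\maketitle

\begin{abstract}
The diffusion kernel LMS with $D$ random Fourier features has been analyzed by identifying its limit with a nominal vector, obtained by replacing each kernel of the true model with its feature approximation. We ask for how long this identification is valid. For the Gaussian kernel and Gaussian inputs, we prove that after $D^\alpha$ steps, $\alpha>1$, the squared distance of the mean weights from the nominal vector is $D^{\Psi(\alpha)+o(1)}$, and we compute $\Psi$ explicitly. It depends only on the ratio of the kernel width to the input spread. It equals $-1$ up to a first threshold and then increases without bound, crossing zero at a second threshold $\alpha_2>2$. In particular, the Wiener solution grows faster than every power of $D$. The same function gives the exact trade-off between accuracy, number of features and size of the weights: with bounded weights, the best squared error is $D^{-\alpha_2+o(1)}$, compared with the Monte Carlo rate $1/D$. The proofs rest on the explicit solution of a planar obstacle problem.
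\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{ANDOM} Fourier features \cite{RR07} turn a kernel expansion into a linear model with a fixed number, $D$, of weights. Bouboulis, Chouvardas and Theodoridis \cite{BCT} used them to run the kernel LMS (KLMS) over a network, whose nodes exchange weight vectors in place of growing dictionaries. Their convergence analysis, like that of the single-node filter \cite{BPT}, assumes that the data come from a finite kernel expansion $f$. Replacing each kernel by its feature approximation gives a \textit{nominal} vector $\btheta_o$ and an approximation error $\epsilon$. Since $\epsilon$ vanishes as $D$ grows, it is dropped, and both the Wiener solution $\btheta_*$ and the limit of the mean weights are identified with $\btheta_o$.

The term that is dropped, however, is multiplied by the inverse of an ill-conditioned autocorrelation matrix. This suggests the question studied here: \textit{for how long do the weights stay near $\btheta_o$, and how fast do they leave it?} We show that the mean weights $\bar\btheta_n$ at time $n=\lceil D^\alpha\rceil$, $\alpha>1$, satisfy
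\begin{align*}
\|\bar\btheta_n-\btheta_o\|^2=D^{\Psi(\alpha)+o(1)},
\end{align*}
for an explicit function $\Psi$. The weights rest at the Monte Carlo distance from $\btheta_o$ until time $D^{\alpha_1}$, reach distance one at time $D^{\alpha_2}$, and diverge afterwards. The reason is that the sampled frequencies fill a ball of radius proportional to $\sqrt{\log D}$. The filter can reproduce the spectrum of $f$ outside this ball only through cancellations among the sampled cosines, and $\Psi$ measures their cost.

Approximation by random features has been studied from several directions. With bounded weights, the basic guarantee is a squared error of order $1/D$ \cite{RR08}. Bounds in terms of leverage scores appear in \cite{Bach,Rudi}, and stochastic gradient training is analyzed in \cite{Carratino}. These works include faster rates for problem-dependent sampling of the frequencies; that the standard sampling neglects high frequencies was shown in \cite{Avron}. Recently, Ming and Yu \cite{MingYu} proved spectral upper bounds on the error, together with upper bounds on the weights, for adapted sampling laws and growing frequency windows on bounded domains. They also proved that the feature matrices are severely ill-conditioned. The work closest to our question is that of Ma, Wu and E \cite{MaWuE}, who showed that small eigenvalues of the sample Gram matrix act slowly along batch gradient descent, and bounded their effect by the square root of time. Exact asymptotics are available when the input dimension grows with $D$, e.g., \cite{Liao,Hu}, or when the features are modeled as random projections, e.g., \cite{Bordelon}. In contrast, we keep the dimension fixed, use the features exactly as they are drawn in \cite{BCT}, and obtain matching upper and lower bounds. We are not aware of an earlier determination of the drift exponent, or of the rate attainable with bounded weights, in this setting.

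Several of our tools are classical. Extremal subharmonic functions govern weighted polynomial approximation \cite{SaffTotik} and the stability of extrapolation \cite{Batenkov,Trefethen}. Our free boundary is found by the Schwarz function method \cite{Davis}, and our test functions come from the usual $\bar\partial$ construction of peak functions \cite{Hormander}.

Section \ref{SEC:prelim} fixes the model. Section \ref{SEC:drift} constructs $\Psi$ and proves the drift law. Section \ref{SEC:approx} derives the consequences for approximation, and section \ref{SEC:concl} concludes. Throughout, $D\to\infty$ while the other parameters stay fixed. We write $X=D^{c+o(1)}$ if $\log X/\log D\to c$ in probability with respect to the draw of the features, and we read one-sided bounds likewise. The abbreviation w.h.p.\ means with probability tending to one. Positive constants $c,C$ do not depend on $D$ or on the small parameter $\delta$, while $C_\delta$ may depend on $\delta$.

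\section{Preliminaries}\label{SEC:prelim}

\subsection{Diffusion KLMS with Random Fourier Features}
Let $\kappa(\bx,\bx')=e^{-\|\bx-\bx'\|^2/(2\sigma^2)}$ on $\R^d$, with reproducing kernel Hilbert space $\cH$. The feature map is
\begin{align*}
\bz_\Omega(\bx)=\sqrt{2/D}\,\big(\cos(\bomega_i^T\bx+b_i)\big)_{i=1}^D,
\end{align*}
where $\bomega_i\sim\cN(\bm 0,\sigma^{-2}I_d)$, the $b_i$ are uniform on $[0,2\pi]$, and all are independent. Note that $\|\bz_\Omega(\bx)\|^2\le2$. Starting from $\btheta_{k,0}=\bm0$, node $k=1,\dots,K$ computes
\begin{align}
\bpsi_{k,n}&=\textstyle\sum_l a_{k,l}\btheta_{l,n-1},\nonumber\\
\btheta_{k,n}&=\bpsi_{k,n}+\mu\,\varepsilon_{k,n}\bz_\Omega(\bx_{k,n}),\label{EQ:alg}
\end{align}
where $\varepsilon_{k,n}=y_{k,n}-\bpsi_{k,n}^T\bz_\Omega(\bx_{k,n})$. We adopt the setting of \cite[Sec.~III-C]{BCT}.

\begin{myassm}
The matrix $A=(a_{k,l})$ is doubly stochastic.
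\end{myassm}
\begin{myassm}
The outputs are $y_{k,n}=f(\bx_{k,n})+\eta_{k,n}$, where $f=\sum_{m=1}^Ma_m\kappa(\bc_m,\cdot)\ne0$ and the centers are distinct.
\end{myassm}
\begin{myassm}
The inputs $\bx_{k,n}\sim\cN(\bm0,\sigma_x^2I_d)$ and the noise samples $\eta_{k,n}\sim\cN(0,\sigma_\eta^2)$ are mutually independent and independent of the features.
\end{myassm}

The symbol $E$ denotes expectation over the data, for given features. Norms and inner products of functions refer to the real space $L^2(\gamma)$, where $\gamma$ is the input density. Define $S:\R^D\to L^2(\gamma)$ by $S\btheta=\btheta^T\bz_\Omega(\cdot)$. The autocorrelation matrix $R_{zz}=S^*S$ is almost surely invertible, because the vectors $\pm\bomega_i$ are distinct. The nominal vector, its error and the Wiener solution are
\begin{align*}
\btheta_o=\sum_m a_m\bz_\Omega(\bc_m),\quad \epsilon=f-S\btheta_o,\quad \btheta_*=R_{zz}^{-1}S^*f.
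\end{align*}
By induction in \eqref{EQ:alg}, all nodes have the same mean $\bar\btheta_n=E[\btheta_{k,n}]$, and
\begin{align}
\bar\btheta_n=\bar\btheta_{n-1}+\mu S^*(f-S\bar\btheta_{n-1}).\label{EQ:mean}
\end{align}

\subsection{The Frequency Domain}
All our exponents will depend on the single parameter
\begin{align*}
\beta=4\sigma_x^2/\sigma^2 .
\end{align*}
After rescaling the input, we may assume that $\sigma_x=1$. Let $p$ be the density of the frequencies, and put $L=\log D$ and $r=\sqrt{\beta L/2}$. Then
\begin{align}
p(\bomega)=p(\bm0)\,D^{-\|\bomega\|^2/r^2},\label{EQ:p}
\end{align}
so that $\max_i\|\bomega_i\|\le(1+\delta)r$ w.h.p., for each $\delta>0$. For $g\in L^2(\gamma)$, the function $\hat g(\bomega)=\int g(\bx)e^{\ii\bomega^T\bx}\gamma(\bx)d\bx$ is entire, and the Cauchy--Schwarz inequality gives
\begin{align}
|\hat g(\bomega)|\le\|g\|\,e^{\|\imag\bomega\|^2},\qquad\bomega\in\C^d.\label{EQ:growth}
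\end{align}
Let $u(\bomega)=\sum_ma_me^{\ii\bomega^T\bc_m}$, so that $f(\bx)=\int e^{\ii\bomega^T\bx}\,\bar u\,p\,d\bomega$. Define the following functions of $(\bomega,b)$:
\begin{align*}
\phi_g=\sqrt2\real\big(e^{\ii b}\hat g(\bomega)\big),\qquad
\phi_o=\sqrt2\real\big(e^{\ii b}u(\bomega)\big).
\end{align*}
The $i$-th entries of $S^*g$ and $\btheta_o$ are the values of $\phi_g/\sqrt D$ and $\phi_o/\sqrt D$ at $(\bomega_i,b_i)$. Write $P[\cdot]$ for the mean over one random pair $(\bomega,b)$, and $P_D[\cdot]$ for the average over the $D$ sampled pairs. Averaging over $b$ gives $P[\phi_g\phi_o]=\real\int\hat g\,\bar u\,p=\langle f,g\rangle$. Hence
\begin{align}
\|S^*g\|^2=P_D[\phi_g^2],\qquad\langle\epsilon,g\rangle=(P-P_D)[\phi_g\phi_o].\label{EQ:emp}
\end{align}
The function $\phi_o$ is bounded. By the law of large numbers, $\|\btheta_o\|\to\|f\|_{\cH}$ and $\trace R_{zz}\to1$.

The lower bounds will use the one-variable case of H\"ormander's estimate \cite[Thm.~4.4.2]{Hormander}.

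\begin{theorem}[H\"ormander]\label{THE:hor}
Let $\varphi$ be subharmonic on $\C$ and let $\int_\C|\psi|^2e^{-\varphi}<\infty$. Then $\partial v/\partial\bar w=\psi$ has a solution with
\begin{align*}
\int_\C|v|^2e^{-\varphi}(1+|w|^2)^{-2}\le\int_\C|\psi|^2e^{-\varphi}.
\end{align*}
\end{theorem}

\section{The Drift of the Weights}\label{SEC:drift}

\subsection{The exponent}
Define $h_0>0$ and the first threshold by
\begin{align*}
\beta\sinh^2h_0=1,\qquad\alpha_1=h_0\coth h_0>1 .
\end{align*}
The index $j$ will always run over the \textit{odd} positive integers. For $h\ge h_0$, let the numbers $q_j$ and $\nu$ be determined by
\begin{align}
q_j(\cosh2jh-\cosh2h_0)=\nu,\qquad\textstyle\sum_jq_j=1.\label{EQ:q}
\end{align}
Thus $\nu>0$ if $h>h_0$, while for $h=h_0$ we have $\nu=0$, $q_1=1$ and $q_j=0$ otherwise. Set
\begin{align}
W(\zeta)&=\textstyle\sum_jq_j\cosh j\zeta,\qquad|\real\zeta|<2h,\nonumber\\
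\Gamma(\zeta)&=1+\beta\int_0^\zeta\big(W(2h-\xi)-W(\xi)\big)W'(\xi)\,d\xi,\nonumber\\
\alpha(h)&=\tfrac12\textstyle\sum_jq_j^2\big(1+\beta jh\sinh2jh-\beta\sinh^2jh\big).\label{EQ:alpha}
\end{align}
The \textit{drift exponent} is given by $\Psi(\alpha)=-1$ for $0<\alpha\le\alpha_1$, and by
\begin{align}
\Psi(\alpha(h))=\max_{0\le\tau\le h}\big\{\Gamma(\tau)-2W(\tau)^2\big\},\qquad h\ge h_0.\label{EQ:Psi}
\end{align}
The next two lemmas explain these formulas and show that $\Psi$ is well defined. We write $w=x+\ii y$ for a point of $\C$.

\begin{lemma}\label{LEM:obstacle}
Let $h\ge h_0$ and $\alpha=\alpha(h)$. Among the subharmonic functions $v$ on $\C$ that satisfy
\begin{align}
v\le\alpha+\beta y^2\ \text{ on }\C,\qquad v\le x^2\ \text{ on }[-1,1],\label{EQ:obstacle}
\end{align}
there is a largest one, $U_\alpha$. It is continuous, even in $y$, and equal to $x^2$ on $[-1,1]$. The set $O_\alpha=\{U_\alpha<\alpha+\beta y^2\}$ is a bounded Jordan domain, which meets $\R$ in $(-W(h),W(h))$. The ring $O_\alpha\setminus[-1,1]$ is conformally equivalent to $\{1<|z|<e^h\}$, and $U_\alpha$ is harmonic on it. Finally, $U_\alpha(W(\tau))=\Gamma(\tau)$ for $0\le\tau\le h$.
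\end{lemma}
\begin{proof}
See Appendix \ref{APP:obstacle}.
\end{proof}

\begin{lemma}\label{LEM:Psi}
The map $h\mapsto\alpha(h)$ is an increasing bijection of $[h_0,\infty)$ onto $[\alpha_1,\infty)$, and \eqref{EQ:Psi} equals $-1$ at $h=h_0$. Moreover:
\begin{enumerate}
\item For $\alpha\ge\alpha_1$, $\Psi(\alpha)=\max_{x\ge1}\{U_\alpha(x)-2x^2\}$. For $\alpha>\alpha_1$, every maximizer lies in $(1,W(h))$.
\item For $\alpha_1\le\alpha<\alpha'$, $0<\Psi(\alpha')-\Psi(\alpha)<\alpha'-\alpha$.
\item As $\alpha\to\infty$, $\Psi(\alpha)=\alpha-O(\alpha/\log\alpha)$.
\end{enumerate}
In particular, $\Psi$ has a unique zero $\alpha_2$, and $\alpha_2>\alpha_1+1>2$.
\end{lemma}
\begin{proof}
The series \eqref{EQ:alpha} is continuous in $h$ and equals $\alpha_1$ at $h_0$. As $h\to\infty$, we have $q_1\to1$ and $q_j=O(e^{-2(j-1)h})$, so that $\alpha(h)\sim\beta he^{2h}/4$ and $W(h)=O(e^h)$. The value $\alpha$ determines $U_\alpha$, hence the ring, hence its modulus $h$. Therefore $\alpha(\cdot)$ is injective, and it is an increasing bijection.

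For $h=h_0$, we have $W=\cosh$ and $\Gamma'\le\beta(\cosh2h_0-1)W'=2W'$ on $[0,h]$. The maximum in \eqref{EQ:Psi} is then attained at $\tau=0$ and equals $-1$.

1) The formula follows from Lemma \ref{LEM:obstacle}, since $U_\alpha(x)=\alpha$ for $x\ge W(h)$. If $h>h_0$, the derivative of $\Gamma-2W^2$ equals $\beta\nu W''(0)/2>0$ at $\tau=0$, by \eqref{EQ:reflect} below, and $-4W(h)W'(h)<0$ at $\tau=h$.

2) Let $\Delta=U_{\alpha'}-U_\alpha$. Maximality gives $0\le\Delta\le\alpha'-\alpha$, so $\Psi$ is nondecreasing. The function $\Delta$ is superharmonic on the ring of $\alpha'$ and equals $\alpha'-\alpha$ outside $O_{\alpha'}$. By the strong minimum principle, $\Delta(x)>0$ for all $x>1$. Evaluating at a maximizer for $\alpha$ gives the left inequality when $\alpha>\alpha_1$, and monotonicity extends it to $\alpha=\alpha_1$. Next, $\Delta$ is subharmonic on the ring of $\alpha$ and vanishes on $[-1,1]$, so $\Delta<\alpha'-\alpha$ on $O_\alpha$. The same holds on $O_{\alpha'}\setminus O_\alpha$, by the definition of these sets. Evaluating at a maximizer for $\alpha'$ gives the right inequality.

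3) By part 1, $\alpha-2W(h)^2\le\Psi(\alpha)\le\alpha$.
\end{proof}

\subsection{The cost of correcting the nominal vector}
The filter is linked to $\Psi$ through the quantity
\begin{align}
\cE(n)&=\min_{\btheta}\big\{\|\btheta-\btheta_o\|^2+n\|f-S\btheta\|^2\big\}\label{EQ:primal}\\
&=\big\langle\epsilon,(SS^*+n^{-1}I)^{-1}\epsilon\big\rangle\label{EQ:resolvent}\\
&=\sup_{g\ne0}\frac{\langle\epsilon,g\rangle^2}{\|S^*g\|^2+\|g\|^2/n},\label{EQ:dual}
\end{align}
which is nondecreasing in the real parameter $n>0$. Here \eqref{EQ:resolvent} follows from the singular value decomposition of $S$, and \eqref{EQ:dual} from the Cauchy--Schwarz inequality. The two terms in the denominator of \eqref{EQ:dual} give rise to the two constraints in \eqref{EQ:obstacle}.

\begin{proposition}\label{PRO:cost}
For every $\alpha>0$, $\cE(D^\alpha)=D^{\Psi(\alpha)+o(1)}$.
\end{proposition}
\begin{proof}
See Appendix \ref{APP:cost}.
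\end{proof}

\subsection{Diffusion KLMS}
We can now state the main result.

\begin{proposition}[Drift Law]\label{PRO:main}
Under assumptions 1--3, let $0<\mu<2$, $\alpha>1$ and $n=\lceil D^\alpha\rceil$. Then
\begin{align}
\|\bar\btheta_n-\btheta_o\|^2&=D^{\Psi(\alpha)+o(1)},\label{EQ:drift}\\
\|f-S\bar\btheta_n\|^2&\le D^{\Psi(\alpha)-\alpha+o(1)},\label{EQ:bias}
\end{align}
and equality holds in \eqref{EQ:bias} for all $\alpha\ge\alpha_1$. Moreover, $\log\|\btheta_*-\btheta_o\|/\log D\to\infty$ in probability.
\end{proposition}

\begin{proof}
Let $T=I-\mu R_{zz}$. Solving \eqref{EQ:mean}, we obtain
\begin{align}
\bar\btheta_n-\btheta_o&=\bm d_n-T^n\btheta_o,&\bm d_n&=\mu\textstyle\sum_{l=0}^{n-1}T^lS^*\epsilon,\nonumber\\
f-S\bar\btheta_n&=e_n+ST^n\btheta_o,&e_n&=(I-\mu SS^*)^n\epsilon.\label{EQ:split}
\end{align}
Since $\trace R_{zz}\to1$ and $\mu<2$, w.h.p.\ we have $|1-\mu\lambda|\le e^{-c\lambda}$ on the spectrum of $SS^*$. In particular, $\|T\|\le1$, $\|T^nS^*\|\le Cn^{-1/2}$ and $\|ST^nS^*\|\le C/n$.

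We first dispose of the terms containing $\btheta_o$. Fix $\delta>0$ and an integer $s>\alpha/\delta$, and put $\ell=D^{-\delta}$. Choose a real $\chi\in C_c^\infty(\R^d)$ with integral one and vanishing moments of orders $1,\dots,s-1$. Define $g$ by $g\gamma=\sum_ma_m\ell^{-d}\chi((\cdot-\bc_m)/\ell)$. Then $\|g\|^2\le C_\delta D^{d\delta}$ and $|\hat g(\bomega)-u(\bomega)|\le C_\delta\|\ell\bomega\|^s$ on $\R^d$. Hence $\|S^*g-\btheta_o\|\le1/n$ w.h.p. As $\delta$ is arbitrary,
\begin{align*}
\|T^n\btheta_o\|^2+n\|ST^n\btheta_o\|^2\le D^{-\alpha+o(1)}.
\end{align*}
This is negligible, because $\Psi(\alpha)\ge-1>-\alpha$.

Let $\varsigma$ be the spectral measure of $SS^*$ associated with $\epsilon$, including its atom at zero. Since $1-(1-\mu\lambda)^n$ is comparable to $n\lambda/(1+n\lambda)$, we have
\begin{align*}
\cE(n)&=\int\frac{n\,d\varsigma}{1+n\lambda},\qquad\|e_n\|^2=\int(1-\mu\lambda)^{2n}d\varsigma,\\
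\|\bm d_n\|^2&\asymp\int\frac{n\lambda}{1+n\lambda}\cdot\frac{n\,d\varsigma}{1+n\lambda}.
\end{align*}
Thus $\|\bm d_n\|^2+n\|e_n\|^2\le C\cE(n)$, and Proposition \ref{PRO:cost} gives both upper bounds.

For the lower bounds, let $n'=nD^\delta$. The interval $[0,1/n']$ contributes at most $2D^{-\delta}\cE(n')$ to $\cE(n)$. This is at most $\cE(n)/2$ w.h.p., since $\Psi(\alpha+\delta)-\delta<\Psi(\alpha)$. Outside that interval, $n\lambda/(1+n\lambda)\ge D^{-\delta}/2$. Hence $\|\bm d_n\|^2\ge cD^{-\delta}\cE(n)$, which proves \eqref{EQ:drift}. Next, splitting the integral at $1/n$ gives
\begin{align*}
\cE(n')\le n'\varsigma([0,1/n])+2\cE(n).
\end{align*}
If $\alpha\ge\alpha_1$, then $\Psi(\alpha+\delta)>\Psi(\alpha)$, so $\cE(n')\ge3\cE(n)$ w.h.p. Therefore $\|e_n\|^2\ge c\,\varsigma([0,1/n])\ge c\,\cE(n)/n'$, which gives equality in \eqref{EQ:bias}.

Finally, $\bar\btheta_n=(I-T^n)\btheta_*$ implies $\|\btheta_*\|\ge\|\bar\btheta_n\|/2$. The last claim follows from \eqref{EQ:drift}, since $\Psi$ is unbounded and $\|\btheta_o\|\to\|f\|_\cH$.
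\end{proof}

\begin{remark}
The approximation $\btheta_*\approx\btheta_o$ of \cite[Sec.~III-C]{BCT} thus fails for large $D$, and the limit in \cite[Prop.~3]{BCT} should be read as $\btheta_*$. Nevertheless, $\btheta_o$ describes the mean weights correctly at all times $D^\alpha$ with $1<\alpha<\alpha_2$, and at no time $D^\alpha$ with $\alpha>\alpha_2$. The thresholds do not depend on $d$, $\mu$, the expansion $f$ or the network. In particular, cooperation does not postpone the drift.
\end{remark}

The second threshold also governs the size of the random iterates, noise included.

\begin{proposition}\label{PRO:second}
Under assumptions 1--3, let $0<\mu<1$, $\alpha>1$ and $n=\lceil D^\alpha\rceil$. Then
\begin{align*}
\frac1K\sum_{k=1}^KE\|\btheta_{k,n}\|^2=D^{\max\{\Psi(\alpha),0\}+o(1)}.
\end{align*}
\end{proposition}
\begin{proof}
See Appendix \ref{APP:second}.
\end{proof}

\subsubsection*{Example}
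The first experiment on the diffusion KLMS in \cite{BCT} has $\sigma=5$ and $\sigma_x=1$. Then $h_0\approx1.647$ and $\alpha_1\approx1.77$. A numerical evaluation of \eqref{EQ:Psi} places the zero of $\Psi$ near $h=2.26$, that is, $\alpha_2\approx7$. The experiment uses $D=2500$ and $5000$ steps, which corresponds to $\alpha\approx1.09$, before the drift begins. This comparison is only indicative, as the factors $D^{o(1)}$ need not be small at such sizes.

\section{Revisiting Approximation by Random Fourier Features}\label{SEC:approx}
Proposition \ref{PRO:cost} does not involve the algorithm. It therefore also determines how well \textit{any} method can approximate $f$, given the standard features and a budget for the norm of the weights.

\begin{proposition}\label{PRO:approx}
Fix $\Lambda>\|f\|_\cH$ and $t\ge0$. Then
\begin{align*}
\min_{\|\btheta\|^2\le\Lambda^2D^t}\|f-S\btheta\|^2=D^{\,t-\Psi^{-1}(t)+o(1)}.
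\end{align*}
In particular, the best squared error with $\|\btheta\|\le\Lambda$ is $D^{-\alpha_2+o(1)}$.
\end{proposition}
\begin{proof}
If $0<\alpha<\Psi^{-1}(t)$, then $D^{-t}\cE(D^\alpha)\to0$. The minimizer in \eqref{EQ:primal} is then feasible w.h.p., and its squared error is at most $D^{t-\alpha}$. If $\alpha>\Psi^{-1}(t)$, then $D^{-t}\cE(D^\alpha)\to\infty$. Every feasible $\btheta$ has $\|\btheta-\btheta_o\|^2\le CD^t$, so \eqref{EQ:primal} forces $\|f-S\btheta\|^2\ge D^{t-\alpha}$ w.h.p. Now let $\alpha$ tend to $\Psi^{-1}(t)$ from either side.
\end{proof}

\begin{remark}
Since $\alpha_2>2$, optimizing bounded weights more than doubles the Monte Carlo exponent of \cite{RR08} for these targets, at every kernel width. Yet the rate remains polynomial. Hence, in our model, spectral rates of the kind found in \cite{Bach,MingYu} require either a different sampling law or weights that are not polynomially bounded. By Proposition \ref{PRO:main}, the mean weights of the filter attain the optimal trade-off, up to factors $D^{o(1)}$, at time $D^{\Psi^{-1}(t)}$.
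\end{remark}

\section{Conclusion}\label{SEC:concl}
We have determined the distance between the mean weights of the diffusion KLMS and the nominal vector at all times $D^\alpha$, $\alpha>1$. It has a plateau, followed by a drift that is described by an explicit conformal map. The same map gives the optimal accuracy of standard random Fourier features under any polynomial budget on the weights. The results concern exponents, for Gaussian inputs in fixed dimension. We have not estimated the subpolynomial factors, and for $1<\alpha<\alpha_1$ we have proved only the upper bound on the prediction error in \eqref{EQ:bias}.

\appendices

\section{Proof of Lemma \ref{LEM:obstacle}}\label{APP:obstacle}
We use one elementary fact. If $s_1>s_3\ge s_5\ge\dots$ and $s_j\to0$, then
\begin{align}
\textstyle\sum_js_j\sin jt>0,\qquad0<t<\pi.\label{EQ:abel}
\end{align}
This follows by summation by parts, because $\sum_{j\le2N-1}\sin jt=\sin^2(Nt)/\sin t$. By \eqref{EQ:q}, the sequence $q_j\sinh^2jh=\nu/2+q_j\sinh^2h_0$ is nonnegative and nonincreasing, with a strict first step. The functions $x/\sinh x$, $\coth x$ and $\sinh(cx)/\sinh x$, $0<c<1$, decrease on $(0,\infty)$. Hence \eqref{EQ:abel} applies to each of the sequences
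\begin{align}
&jq_j,\qquad jq_j\cosh jh,\qquad q_j\sinh jh,\label{EQ:seq1}\\
&q_j\cosh jh\,\sinh j(h-\tau),\qquad0<\tau<h.\label{EQ:seq2}
\end{align}

\textit{The conformal map.} Consider the rectangle $Q=\{\zeta=\tau+\ii t:0\le\tau\le h,\ 0\le t\le\pi\}$. Its bottom and top sides are mapped by $W$ injectively onto $[1,W(h)]$ and $[-W(h),-1]$. By \eqref{EQ:seq1}, as $t$ runs from $0$ to $\pi$, $W(\ii t)$ decreases strictly from $1$ to $-1$. Likewise, $\real W(h+\ii t)$ decreases strictly, and $\imag W(h+\ii t)>0$ for $0<t<\pi$. So the right side is mapped onto the graph of a function that is positive on $(-W(h),W(h))$, and $W$ is injective on $\partial Q$. By the argument principle, $W$ maps $Q$ homeomorphically onto the closed region between this graph and the real axis, and conformally in the interior. Also, $W'\ne0$ on $\partial Q\setminus\{0,\ii\pi\}$.

Let $O$ be the domain bounded by the graph and its mirror image. Its boundary $W(h+\ii\R)$ is an analytic curve. By reflection, $e^\zeta\mapsto W(\zeta)$ maps $\{1<|z|<e^h\}$ conformally onto $O\setminus[-1,1]$.

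\textit{The candidate.} From \eqref{EQ:q} and $\sum_je^{-j\zeta}=1/(2\sinh\zeta)$, we get
\begin{align}
W(2h-\zeta)={}&\frac{\nu}{2\sinh\zeta}+\cosh2h_0\sum_jq_je^{-j\zeta}\nonumber\\
&+\sum_jq_je^{-2jh}\sinh j\zeta.\label{EQ:reflect}
\end{align}
Both series converge in a neighborhood of $Q$. The poles at $0$ and $\ii\pi$ are canceled by zeros of $W'$, so $\Gamma$ is holomorphic near $Q$. Define $U=\real\Gamma\circ W^{-1}$ on $W(Q)$. At $w=W(\zeta)\neq\pm1$, we have
\begin{align}
U_x-\ii U_y=\beta\big(W(2h-\zeta)-W(\zeta)\big).\label{EQ:grad}
\end{align}
We evaluate this on the three parts of the boundary.
\begin{itemize}
\item On $(-1,1)$, \eqref{EQ:reflect} gives $\real W(2h-\ii t)=W(\ii t)\cosh2h_0$. Hence $U_x=\beta(\cosh2h_0-1)x=2x$. As $U(1)=1$, we get $U=x^2$.
\item On the graph, $W(2h-\zeta)=\bar w$, so $U_x=0$ and $U_y=2\beta y$. Thus $U$ agrees there to first order with $\Gamma(h)+\beta y^2$.
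\item For real $w$ with $1<|w|<W(h)$, \eqref{EQ:grad} is real, so $U_y=0$.
\end{itemize}
Extend $U$ to $\overline O$ evenly in $y$, and set $U=\Gamma(h)+\beta y^2$ outside $O$. Then $U$ is continuous, harmonic on $O\setminus[-1,1]$ and $C^1$ across $\partial O$. It is therefore subharmonic off $[-1,1]$.

To identify $\Gamma(h)$, average $\real\Gamma(\tau+\ii t)$ over $t\in[0,\pi]$. By the first two items, the average is $\frac12\sum_jq_j^2$ at $\tau=0$, and $\Gamma(h)+\frac\beta2\sum_jq_j^2\sinh^2jh$ at $\tau=h$. Its derivative in $\tau$ is the constant term of $\Gamma'$ as a Laurent series in $e^{2\zeta}$, namely $\frac\beta2\sum_jjq_j^2\sinh2jh$. Comparing with \eqref{EQ:alpha} gives $\Gamma(h)=\alpha$.

\textit{The inequalities.} In the interior of $W(Q)$, \eqref{EQ:grad} and \eqref{EQ:seq2} yield
\begin{align*}
U_y-2\beta y&=-\beta\imag\big(W(2h-\zeta)+W(\zeta)\big)\\
&=2\beta\textstyle\sum_jq_j\cosh jh\,\sinh j(h-\tau)\sin jt>0.
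\end{align*}
So $U-\beta y^2$ increases strictly along each vertical segment from the real axis to the graph. This shows, first, that $U<\alpha+\beta y^2$ in $O$. Second, for $|x|<1$ it gives $U\ge x^2\ge\real w^2$, with equality on the real axis. Hence $U$ has the local sub-mean value property at each point of $(-1,1)$. The points $\pm1$ are removable, since $U$ is continuous. Thus $U$ is subharmonic on $\C$ and satisfies \eqref{EQ:obstacle}.

Any subharmonic $v$ that satisfies \eqref{EQ:obstacle} is at most $U$ on the complement of the ring $O\setminus[-1,1]$. By the maximum principle, $v\le U$ on the ring as well. \hfill$\square$

\section{Proof of Proposition \ref{PRO:cost}}\label{APP:cost}
Throughout, $n=D^\alpha$, $U=U_\alpha$, $\Psi=\Psi(\alpha)$, $0<\delta<1/6$, and $D$ is large.

\subsection{Upper bound}
By monotonicity, we may assume that $\alpha\ge\alpha_1$. In view of \eqref{EQ:dual}, it suffices to show that w.h.p.\ $|\langle\epsilon,g\rangle|\le D^{\Psi/2+C\delta}$ for all $g$ with
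\begin{align}
P_D[\phi_g^2]\le1,\qquad\|g\|^2\le D^\alpha.\label{EQ:class}
\end{align}
Put $\rho=(1-\delta)r$. Partition $\R^d$ into cubes of volume $D^{-\delta/2}$, and let $B$ be the union of those that meet the ball $\|\bomega\|\le\rho$. On $\R^d$, each derivative of $\hat g$ is bounded by a constant times $\|g\|$. Hence there is a degree $s=s(\alpha,\delta,d)$ such that, under \eqref{EQ:class}, $\hat g$ is within $1/D$ of a polynomial of degree at most $s$ on each cube.

Let $\cV$ be the real space of functions $\phi=\sqrt2\real(e^{\ii b}Y(\bomega))$, where $Y$ is a complex polynomial of degree at most $s$ on each cube of $B$, and zero off $B$. Its dimension is $N\le D^{\delta/2+o(1)}$, and $P[\phi^2]=\int|Y|^2p$. The density $p$ varies by a factor $1+o(1)$ on each cube of $B$. The equivalence of norms on polynomials of degree at most $s$ therefore gives
\begin{align}
|Y(\bomega)|^2\le C_\delta D^{\delta/2}P[\phi^2]/p(\bomega).\label{EQ:local}
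\end{align}
By \eqref{EQ:p}, $p\ge cD^{-(1-\delta)^2}$ on $B$, so $\phi^2\le D^{1-\delta}P[\phi^2]$ everywhere. Equivalently, a $P$-orthonormal basis $\phi_1,\dots,\phi_N$ of $\cV$ satisfies $\sum_l\phi_l^2\le D^{1-\delta}$. Consequently, the two sums
\begin{align*}
\sum_{l,l'}\big((P-P_D)[\phi_l\phi_{l'}]\big)^2,\qquad\sum_l\big((P-P_D)[\phi_l\phi_o]\big)^2
\end{align*}
have means at most $ND^{-\delta}$ and $CN/D$. Also, $P[1_{B^c}]\le D^{-(1-\delta)^2+o(1)}$. By Markov's inequality, w.h.p.\ the following hold for all $\phi\in\cV$:
\begin{align*}
&P[\phi^2]\le2P_D[\phi^2],\qquad P_D[1_{B^c}]\le D^{-1+2\delta},\\
&\big((P-P_D)[\phi\phi_o]\big)^2\le D^{-1+\delta}P[\phi^2].
\end{align*}

Now let $g$ satisfy \eqref{EQ:class}, and let $\phi\in\cV$ correspond to the piecewise polynomial approximation of $\hat g$. Then $P_D[\phi^2]\le2$, so $P[\phi^2]\le4$. We split \eqref{EQ:emp} as
\begin{align*}
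\langle\epsilon,g\rangle={}&(P-P_D)[\phi_g\phi_o1_B]-P_D[\phi_g\phi_o1_{B^c}]\\
&+P[\phi_g\phi_o1_{B^c}].
\end{align*}
The first two terms are at most $CD^{-1/2+\delta}$ in modulus; for the second, use the Cauchy--Schwarz inequality. This suffices, as $\Psi\ge-1$.

For the third term, fix a real unit vector $\bm e$ and consider
\begin{align*}
v(w)=\frac2L\log|\hat g(\rho w\bm e)|-\delta ,
\end{align*}
which is subharmonic or identically $-\infty$. By \eqref{EQ:growth} and $2\rho^2\le\beta L$, we have $v\le\alpha+\beta y^2$. By \eqref{EQ:local} and \eqref{EQ:p}, we have $v\le x^2$ on $[-1,1]$. Lemma \ref{LEM:obstacle} gives $v\le U$. In polar coordinates, the modulus of the third term is therefore at most
\begin{align*}
Cr^d\int_1^\infty x^{d-1}D^{(U(x)+\delta)/2-(1-\delta)^2x^2}dx.
\end{align*}
For $x\ge1$, the quantity $U(x)-2x^2$ is bounded by both $\Psi$ and $\alpha-2x^2$, hence by $(1-3\delta)\Psi+3\delta(\alpha-2x^2)$. The exponent in the integral is thus at most $\Psi/2+C\delta-\delta x^2$, and the upper bound follows.

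\subsection{Lower bound}
First take $g=1$ in \eqref{EQ:dual}. The denominator is at most $3$. The function $\phi_g\phi_o=\real(\hat g\bar u)+\real(e^{2\ii b}\hat gu)$ is bounded and has positive variance. By \eqref{EQ:emp} and the central limit theorem, $\cE(n)\ge D^{-1-o(1)}$. This settles the case $\alpha\le\alpha_1$. From now on, let $\alpha>\alpha_1$, so that $\Psi>-1$.

\textit{A peak function.} Let $x_*>1$ be a maximizer from part 1 of Lemma \ref{LEM:Psi}. On a fixed disc around $x_*$, the function $U$ is harmonic, so $U=\real\Theta$ with $\Theta$ holomorphic. Let $\chi$ be a smooth cutoff, compactly supported in this disc and equal to one near $x_*$. Apply Theorem \ref{THE:hor} with
\begin{align*}
\varphi=\tfrac L2U+2\log|w-x_*|,\qquad\psi=e^{L\Theta/4}\,\partial\chi/\partial\bar w.
\end{align*}
The integral $\int|\psi|^2e^{-\varphi}$ is finite and does not depend on $D$. The solution $v$ is holomorphic near $x_*$, and it vanishes at $x_*$ because $e^{-\varphi}$ is not integrable there. Hence $F=\chi e^{L\Theta/4}-v$ is entire, $F(x_*)=e^{L\Theta(x_*)/4}$, and
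\begin{align}
\int_\C|F|^2D^{-U/2}(1+|w|^2)^{-3}\le C.\label{EQ:F}
\end{align}
The holomorphic function $Fe^{-L\Theta/4}$ is bounded in $L^2$ on the disc and equals one at $x_*$. By Cauchy's estimates, its modulus is at least $1/2$ on a neighborhood of $x_*$ that does not depend on $D$.

Next, $U-\beta y^2$ is continuous and constant outside a compact set. So $U$ oscillates by at most $\delta$ on the disc of radius $c_\delta/(1+|y|)$ around any $w$, for a suitable $c_\delta\in(0,1)$. The sub-mean value inequality on that disc, with \eqref{EQ:F}, gives $|F(w)|^2\le D^{U(w)/2+\delta}(1+|w|^2)^4$. As $U$ is even in $y$, the entire function $H(w)=F(w)\overline{F(\bar w)}$ satisfies
\begin{align}
|H(w)|\le D^{U(w)/2+\delta}(1+|w|^2)^4.\label{EQ:H}
\end{align}
Moreover, $H\ge0$ on $\R$, and $H(x)\ge\frac14D^{U(x)/2}$ on a fixed interval around $x_*$.

\textit{The test function.} Now put $\rho=(1+\delta)r$, write $\omega^{(1)}$ for the first coordinate of $\bomega$, and define
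\begin{align*}
G(\bomega)=H(\omega^{(1)}/\rho)\,u(\bomega)\,e^{-\delta\bomega^T\bomega/2},\qquad\bomega\in\C^d.
\end{align*}
We have $U\le\alpha+\beta y^2$, $\beta L/(2\rho^2)=(1+\delta)^{-2}\le1-3\delta/2$ and $|u(\bomega)|\le Ce^{C\|\imag\bomega\|}$. Therefore \eqref{EQ:H} implies
\begin{align*}
|G(\bomega)|\le C_\delta D^{\alpha/2+\delta}e^{(1-\delta/2)\|\imag\bomega\|^2-\delta\|\real\bomega\|^2/4}.
\end{align*}
Let $\check G(\bx)=(2\pi)^{-d}\int_{\R^d} G(\bomega)e^{-\ii\bomega^T\bx}d\bomega$. Moving the contour to $\imag\bomega=-\bx/2$ gives
\begin{align*}
|\check G(\bx)|\le C_\delta D^{\alpha/2+\delta}e^{-(1/4+\delta/8)\|\bx\|^2}.
\end{align*}
Hence $g=\real\check G/\gamma$ satisfies $\|g\|^2\le D^{\alpha+3\delta}$, and $\hat g(\bomega)=\frac12\big(G(\bomega)+\overline{G(-\bomega)}\big)$ on $\R^d$.

Let $B=\{|\omega^{(1)}|\le\rho\}$. This slab contains all sampled frequencies w.h.p., and then
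\begin{align}
\langle\epsilon,g\rangle=P[\phi_g\phi_o1_{B^c}]+(P-P_D)[\phi_g\phi_o1_B].\label{EQ:two}
\end{align}
Since $U=x^2$ on $[-1,1]$, \eqref{EQ:H} and \eqref{EQ:p} give $P[\phi_g^21_B]\le\int_B|G|^2p\le D^{3\delta}$. The function $g$ is deterministic. By the inequalities of Markov and Chebyshev, w.h.p.\ $\|S^*g\|^2\le D^{4\delta}$, and the last term of \eqref{EQ:two} is at most $D^{-1/2+2\delta}$ in modulus.

By the symmetry of $B$ and $p$, and since $u(-\bomega)=\overline{u(\bomega)}$, the first term of \eqref{EQ:two} equals
\begin{align*}
\int_{B^c}H(\omega^{(1)}/\rho)\,|u(\bomega)|^2e^{-\delta\|\bomega\|^2/2}p(\bomega)\,d\bomega.
\end{align*}
The integrand is nonnegative. As the centers are distinct, the mean of $|u|^2$ over a cube of side $\ell$ is $\sum_ma_m^2+O(1/\ell)$, uniformly in the position of the cube. Fix $\ell$ so large that this mean is at least $\frac12\sum_ma_m^2$, and keep only the cube centered at $(\rho x_*,0,\dots,0)$. It lies in $B^c$, because $x_*>1$. The integral is thus at least $D^{U(x_*)/2-x_*^2-C\delta}=D^{\Psi/2-C\delta}$.

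Since $\Psi>-1$, this term dominates \eqref{EQ:two} when $\delta$ is small. Substituting $g$ in \eqref{EQ:dual} gives $\cE(n)\ge D^{\Psi-C\delta}$ w.h.p. \hfill$\square$

\section{Proof of Proposition \ref{PRO:second}}\label{APP:second}
By Jensen's inequality, $E\|\btheta_{k,n}\|^2\ge\|\bar\btheta_n\|^2$. If $\Psi(\alpha)>0$, the lower bound follows from \eqref{EQ:drift}. Otherwise, it follows from $\sqrt2\|\bar\btheta_n\|\ge\|S\bar\btheta_n\|\to\|f\|$, which holds by \eqref{EQ:bias}. For the upper bound, the iterates are linear in the outputs, so we may treat the signal and the noise separately.

\textit{Signal.} Let $y_{k,n}=f(\bx_{k,n})$. We use the familiar energy argument for the LMS, cf.\ \cite{Hassibi}. Let $\btheta$ be the minimizer in \eqref{EQ:primal}. At any node and time, put $e=(f-S\btheta)(\bx)$ and let $\varepsilon$ be the a priori error. Then $(\bpsi-\btheta)^T\bz_\Omega(\bx)=e-\varepsilon$. The adaptation step thus increases the squared distance from $\btheta$ by at most
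\begin{align*}
2\mu\varepsilon(e-\varepsilon)+2\mu^2\varepsilon^2\le\frac{\mu\,e^2}{2(1-\mu)}.
\end{align*}
The combination step does not increase the sum of these squared distances, because $\|A\|\le1$. Hence
\begin{align*}
\frac1K\sum_kE\|\btheta_{k,n}-\btheta\|^2\le\|\btheta\|^2+Cn\|f-S\btheta\|^2,
\end{align*}
and the signal contributes at most $C(1+\cE(n))$.

\textit{Noise.} Let $y_{k,n}=\eta_{k,n}$, and stack the iterates into $\underline\btheta_n$. Put $\bm A=A\otimes I_D$, $\bm R=I_K\otimes R_{zz}$ and $\bm M_n=I-\mu\diag_k\big(\bz_\Omega(\bx_{k,n})\bz_\Omega(\bx_{k,n})^T\big)$. The matrix $\bm B_n=E[\underline\btheta_n\underline\btheta_n^T]$ obeys
\begin{align*}
\bm B_n=E[\bm M_n\bm A\bm B_{n-1}\bm A^T\bm M_n]+\mu^2\sigma_\eta^2\bm R.
\end{align*}
Since $E[\bm M_n^2]\preceq I-2\mu(1-\mu)\bm R$, induction gives $\bm B_n\preceq c_0I$ at all times, with $c_0=\mu\sigma_\eta^2/(2-2\mu)$.

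Let $s=\lceil L^2\rceil$, and let $\Pi$ be the orthogonal projection onto the span of the derivatives of $\bz_\Omega$ at $\bm0$ of order less than $s$. Its rank is at most $s^d$, so $E\|\Pi\btheta_{k,n}\|^2\le c_0s^d$. W.h.p.\ all $\|\bomega_i\|\le2r$, and Taylor's formula then gives $\|(I-\Pi)\bz_\Omega(\bx)\|\le\sqrt2(2r\|\bx\|)^s/s!$. As $E\|\bx\|^{2s}\le(Cs)^s$, we get
\begin{align*}
E\|(I-\Pi)\bz_\Omega(\bx)\|^2\le(CL/s)^s\le n^{-2}.
\end{align*}
Given the current input, each a priori error has second moment at most $\sigma_\eta^2+2c_0$. Moreover, $I_K\otimes(I-\Pi)$ commutes with the contraction $\bm A$. By Minkowski's inequality, each of the $n$ steps increases the root mean square of $(I_K\otimes(I-\Pi))\underline\btheta$ by at most $C/n$. The noise thus contributes at most $D^{o(1)}$, and Proposition \ref{PRO:cost} completes the proof. \hfill$\square$

\begin{thebibliography}{99}

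\bibitem{RR07} A.~Rahimi and B.~Recht, ``Random features for large-scale kernel machines,'' in \emph{Proc. NIPS}, 2007.

\bibitem{BCT} P.~Bouboulis, S.~Chouvardas, and S.~Theodoridis, ``Online distributed learning over networks in RKH spaces using random Fourier features,'' arXiv:1703.08131, 2017.

\bibitem{BPT} P.~Bouboulis, S.~Pougkakiotis, and S.~Theodoridis, ``Efficient KLMS and KRLS algorithms: A random Fourier feature perspective,'' arXiv:1606.03685, 2016.

\bibitem{RR08} A.~Rahimi and B.~Recht, ``Weighted sums of random kitchen sinks: Replacing minimization with randomization in learning,'' in \emph{Proc. NIPS}, 2008.

\bibitem{Bach} F.~Bach, ``On the equivalence between kernel quadrature rules and random feature expansions,'' \emph{J. Mach. Learn. Res.}, vol.~18, 2017.

\bibitem{Rudi} A.~Rudi and L.~Rosasco, ``Generalization properties of learning with random features,'' in \emph{Proc. NIPS}, 2017.

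\bibitem{Carratino} L.~Carratino, A.~Rudi, and L.~Rosasco, ``Learning with SGD and random features,'' in \emph{Proc. NeurIPS}, 2018.

\bibitem{Avron} H.~Avron, M.~Kapralov, C.~Musco, C.~Musco, A.~Velingker, and A.~Zandieh, ``Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees,'' in \emph{Proc. ICML}, 2017.

\bibitem{MingYu} P.~Ming and H.~Yu, ``Spectral convergence of random feature method in multiple dimensions,'' arXiv:2609.03401, 2026.

\bibitem{MaWuE} C.~Ma, L.~Wu, and W.~E, ``The slow deterioration of the generalization error of the random feature model,'' arXiv:2008.05621, 2020.

\bibitem{Liao} Z.~Liao, R.~Couillet, and M.~W. Mahoney, ``A random matrix analysis of random Fourier features: Beyond the Gaussian kernel, a precise phase transition, and the corresponding double descent,'' in \emph{Proc. NeurIPS}, 2020.

\bibitem{Hu} H.~Hu, Y.~M. Lu, and T.~Misiakiewicz, ``Asymptotics of random feature regression beyond the linear scaling regime,'' arXiv:2403.08160, 2024.

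\bibitem{Bordelon} B.~Bordelon, A.~Atanasov, and C.~Pehlevan, ``A dynamical model of neural scaling laws,'' in \emph{Proc. ICML}, 2024.

\bibitem{SaffTotik} E.~B. Saff and V.~Totik, \emph{Logarithmic Potentials with External Fields}. Springer, 1997.

\bibitem{Batenkov} D.~Batenkov, L.~Demanet, and H.~N. Mhaskar, ``Stable soft extrapolation of entire functions,'' \emph{Inverse Problems}, vol.~35, 2019.

\bibitem{Trefethen} L.~N. Trefethen, ``Quantifying the ill-conditioning of analytic continuation,'' \emph{BIT Numer. Math.}, vol.~60, 2020.

\bibitem{Davis} P.~J. Davis, \emph{The Schwarz Function and Its Applications}. Mathematical Association of America, 1974.

\bibitem{Hormander} L.~H\"ormander, \emph{An Introduction to Complex Analysis in Several Variables}, 3rd~ed. North-Holland, 1990.

\bibitem{Hassibi} B.~Hassibi, A.~H. Sayed, and T.~Kailath, ``$H^\infty$ optimality of the LMS algorithm,'' \emph{IEEE Trans. Signal Process.}, vol.~44, no.~2, 1996.

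\end{thebibliography}

\end{document}
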